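# A SHORT PROOF AND A CORRECTION OF THE PROTOCOL DESIGN THEOREM FOR ONLINE COMMUNITIES WITH SELFISH USERS

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Zhang and van der Schaar studied a finite online community whose users adapt to a reputation protocol under rare reporting errors. They stated that only the lowest and highest reputations survive in the long term, and that full cooperation is the only stochastically stable outcome exactly when the protocol satisfies an explicit inequality. We give short proofs of the first statement and of the sufficiency of the inequality. Sufficiency needs $N\ge h+2$, where $N$ is the population size and $h$ is the protocol's threshold, and this bound is sharp for $h\ge2$. The inequality is not necessary, even in large populations, so the design theorem cannot be proved as printed. We replace it with an exact criterion for all $N\ge h+3$. The proofs consist of one explicit solution of the Bellman equation and a count of errors.

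## I. INTRODUCTION

An online community depends on members who serve one another at their own expense, and each member would prefer to take without giving. A reputation protocol counters this by withholding service from those who break its rules. Reports of behavior are sometimes wrong, however, and in a finite community a run of wrong reports can destroy cooperation or create it. A designer needs to know which effect prevails.

Two lines of earlier work bear on this question. The first asks when a social norm is an equilibrium. It goes back to Kandori [2] and to Okuno-Fujiwara and Postlewaite [3], and was applied to online communities with a continuum of users by Zhang, Park and van der Schaar [4]. The second asks which equilibrium an adaptive population selects under rare noise. This is the theory of stochastic stability [5][6][7].

Zhang and van der Schaar [1] combined the two. Their Theorem 1 says that stochastically stable configurations are equilibria containing only the two extreme reputations. Their main result, Theorem 2, involves the service benefit $b$, the cost $c$, the discount factor $\delta$ and the social threshold $h$. It asserts that full cooperation is the unique stochastically stable configuration if and only if $\delta>c/b$ and $h<H$, where

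$$\delta^H b-\delta^{H-1}c=(1-\delta^H)cH. \tag{1}$$

When $\delta>c/b$, the left side decreases and the right side increases in $H>0$. The two requirements are therefore equivalent to

$$b/c>\delta^{-1}+h(\delta^{-h}-1). \tag{2}$$

This assertion is false as printed. We establish the following.

- Theorem 1 of [1] holds in full.
- Condition (2) is sufficient when $N\ge h+2$. For every $h\ge2$, it can fail to suffice when $N=h+1$.
- The condition $\delta>c/b$ is necessary, but $h<H$ is not. For $N\ge h+3$, the exact condition is (6) below.

The argument of [1] passes through three structural lemmas on optimal policies, separate incentive analyses for the extreme reputations, a study of absorbing classes and a comparison of basins of attraction. Here one formula gives every best response. Theorem 1 then takes two steps, and each direction of the design theorem takes two counts. The only outside results used are Young's theorem [7] and the uniqueness of the solution of a discounted Bellman equation.

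The model is that of [1], as are the thresholds $x_1$ and $x_h$ and the form of the value function. Moving through intermediate absorbing states a few errors at a time is an idea of Nöldeke and Samuelson [8] and Ellison [9]. We know of no other proof or correction of the design theorem. We have not seen the text of the later journal article [10], and all comparisons refer to [1].

Section II fixes the model, and Section III states the results. Section IV gives the counterexamples, and Section V concludes. The main proofs are in the appendices.

## II. SYSTEM MODEL

*A. Users and the social norm*

There are $N\ge2$ users. In each period a uniformly random permutation without fixed points assigns one client to every user. Serving a client costs the server $c>0$ and gives the client $b>c$. Refusing gives both $0$. Utilities are discounted by $\delta\in(0,1)$.

Each user has a reputation $\theta\in\{0,\dots,L\}$. Given $h\in\{1,\dots,L\}$, a user is *good* if $\theta\ge h$ and *bad* otherwise. The social rule tells bad users to serve everybody, and good users to serve exactly the good clients. A user whose reported action agrees with the rule moves to $\min\{\theta+1,L\}$. Any other user is *reset* to $0$. Each report is reversed independently with probability $\varepsilon$, and we call a reversal an *error*.

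A strategy specifies which client reputations are served. A user *complies* if it plays the strategy prescribed for its current reputation. It *defects* if it plays $\sigma_D$, which serves nobody. A good defector who meets a bad client acts as the rule requires and is not reset.

*B. Beliefs and adaptation*

At the start of a period, each user independently *adapts* to a best response with probability $\gamma\in(0,1)$. Otherwise it keeps its strategy. It knows the distribution of reputations, and believes that opponents of reputation $0$ defect and all others comply.

As in [1, Appendix B], best responses are computed at $\varepsilon=0$ with the opponents' reputations held fixed, and a fair coin breaks ties between compliance and defection. As in [4], the action toward each kind of client is optimal conditional on meeting that client. This only selects among equivalent strategies when some kind of client is absent, and it agrees with the choices in [1]. Appendix D considers other forecasts of the opponents' reputations.

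*C. Stochastic stability and the design problem*

A *configuration* records how many users have each reputation. Let $\mu_k$ have $k$ users at $L$ and $N-k$ at $0$. Since users may keep old strategies, we let a *state* record how many users have each pair of reputation and strategy. The states form a finite Markov chain. Section III.B shows that it has a unique stationary distribution, which converges as $\varepsilon\to0$.

**Definition 1 (Stochastic Stability).** A configuration is *stochastically stable* if it has positive probability under this limit. Together with a strategy profile, it is a *stochastically stable equilibrium* (SSE) if, in addition, the profile consists of best responses and preserves the configuration in the absence of errors.

The designer wants $\mu_N$ to be the only stochastically stable configuration.

## III. BEST RESPONSES AND LONG-TERM EVOLUTION

*A. The best response in closed form*

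Call $j=\max\{h-\theta,1\}$ the *distance* of a user. A user who is required to serve must pay for $j$ services, starting now, to be good afterwards. Whether this is worthwhile depends only on the number of good opponents. Define

$$x_j=(N-1)\frac{c}{b-c}\,(\delta^{-j}-1),\qquad j=1,\dots,h. \tag{3}$$

These numbers are positive and increasing. By strict convexity, $x_j/j$ is also strictly increasing. (The trivial case $\delta=0$ corresponds to $x_j=\infty$.)

**Lemma 1.** A user at distance $j$ with $g$ good opponents best responds by complying if $g>x_j$ and by defecting if $g<x_j$. It is indifferent between the two if $g=x_j$.

*Proof*: See Appendix A. ■

*B. Long-term evolution and protocol design*

Put $m=\lfloor x_1\rfloor+1$ and

$$K=\{k\in\{0,\dots,N\}:\ (k\le1\text{ or }k>m)\text{ and }(k<x_h\text{ or }k=N)\}. \tag{4}$$

For $k\in K$, let $s_k$ be the state with configuration $\mu_k$ in which everyone plays its best response. Without errors, $s_k$ is absorbing. Indeed, its bad users strictly prefer to defect. Its good users strictly prefer to comply if $k>m$, and a lone good user meets only bad clients.

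We use the following general result.

**Lemma 2 (Young [7, Theorem 4]).** Let $P_\varepsilon$ be irreducible aperiodic chains on a finite set, converging to $P_0$ as $\varepsilon\to0$. Suppose each transition probability is identically zero or asymptotic to a positive multiple of $\varepsilon^r$, where $r\ge0$ is called its cost. Give each ordered pair of recurrent classes of $P_0$ the least total cost of a path from the first to the second. Let $\Phi(k)$ be the least cost of a spanning tree on these classes with all edges directed toward class $k$. Then the stationary distributions converge, and the support of the limit is the union of the classes minimizing $\Phi$.

In our chain, the cost of a transition is the least number of errors that can produce it. From any state, errors can produce $\mu_k$, after which everyone may adapt. So for $0<\varepsilon<1$ there is a single closed class, and it contains every $s_k$. It is aperiodic because the chain can stay at $s_0$. We apply Lemma 2 to this class.

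**Theorem 1.** The recurrent classes of the error-free chain are the single states $s_k$, $k\in K$. A configuration belongs to an SSE if and only if it is stochastically stable, and every such configuration contains only the reputations $0$ and $L$.

*Proof*: See Appendix B. ■

It remains to compare the cost of building cooperation with the cost of destroying it. A bad user at distance $j$ will not take its next step voluntarily until $\lceil x_j\rceil$ others are good, so that many users must take this step by error. In the other direction, errors must reduce the good users to $m$. One more error is needed to leave $s_1$ when that state is absorbing. Accordingly, let $\chi=1$ if $x_h>1$ and $\chi=0$ otherwise, and set

$$C_\uparrow=\sum_{j=1}^h\lceil x_j\rceil,\qquad C_\downarrow=N-m+\chi. \tag{5}$$

**Theorem 2.** If $C_\uparrow<C_\downarrow$, then $\mu_N$ is the unique stochastically stable configuration. For $N\ge h+3$ the converse holds, and the condition is equivalent to

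$$\lfloor x_1\rfloor+\sum_{j=1}^h\lceil x_j\rceil<N. \tag{6}$$

*Proof*: See Appendix C. ■

The valid part of the design theorem of [1] now follows by rounding.

**Corollary 1.** If $\mu_N$ is stochastically stable, then $\delta>c/b$. If $\delta>c/b$, $h<H$ and $N\ge h+2$, then $\mu_N$ is the unique stochastically stable configuration.

*Proof*: Stability requires $N\in K$. This means $x_1<N-1$, that is, $\delta>c/b$.

For the second claim, (2) reads $x_1+hx_h<N-1$. Suppose first that $x_h\le1$, so that $C_\uparrow=h$. If $x_1<1$, then $C_\downarrow=N-1>h$. If $x_1=1$, then $h=1$ and $N>3$, so $C_\downarrow=N-2>h$.

Now suppose $x_h>1$, and put $r=\lceil x_h\rceil-1$. Since $x_j\le jx_h/h$, fewer than $h(1-r/x_h)+1\le h(x_h-r)+1$ indices have $x_j>r$. Each of these contributes $r+1$ to $C_\uparrow$, and each other index contributes at most $r$. Hence

$$C_\uparrow<hx_h+1<N-x_1\le C_\downarrow.\qquad\blacksquare$$

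## IV. EXAMPLES

The first example shows that $h<H$ is not necessary. Take $b=7$, $c=1$, $\delta=1/2$, $h=2$, $L=3$ and $N=1000$. Condition (2) fails, because its right side is $8$. But $x_1=166.5$ and $x_2=499.5$, so

$$C_\uparrow=667<834=C_\downarrow.$$

Thus $\mu_N$ is the unique stochastically stable configuration.

The discrepancy arises because [1, Appendix C] charges $h$ errors for every promotion. In this example, once $167$ users are good, a user lifted to reputation $1$ by one error completes the climb voluntarily. The first $167$ promotions cost two errors each, the next $333$ cost one each, and the rest are free.

The gap persists as $N$ grows. By (6), for fixed $b,c,\delta,h$ and all large $N$, full cooperation is uniquely stable if

$$b/c>\delta^{-1}+\sum_{j=1}^h(\delta^{-j}-1), \tag{7}$$

and it is not if the reverse strict inequality holds. Condition (7) agrees with (2) for $h=1$ and is strictly weaker for every $h\ge2$.

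The second example shows that the population bound in Corollary 1 is sharp. Let $h\ge2$ and $N=h+1$, and take $\delta$ so close to $1$ that (2) holds and $x_h<1$. Then $K=\{0,N\}$, and part 3 of Appendix C gives $\Phi(N)\ge h$.

Starting at $s_N$, use $h$ errors to reset everyone except a user $u$. Let $u$ adapt to $\sigma_D$, and let another user $v$ adapt to serving everybody. The rest keep serving only good clients. Make $u$ the client of $v$ for $h$ periods, so that $v$ becomes good and the rest stay at $0$. Next make $v$ the client of $u$, and give $v$ a bad client. Both are reset, and nobody else rises above reputation $1$. No good user remains, so everyone can adapt to $\sigma_D$, which leads to $s_0$. Hence $\Phi(0)\le h\le\Phi(N)$, and $\mu_0$ is stochastically stable.

## V. CONCLUSION AND FUTURE RESEARCH

The long-term selection of full cooperation is governed by the thresholds $x_1,\dots,x_h$. The design rule of [1] is safe whenever $N\ge h+2$, but it rejects some protocols that succeed. We have not determined the exact criterion for $N\le h+2$. Nor have we done so for the more general forecasts of Appendix D, where we prove only sufficiency.

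## APPENDIX A

## PROOF OF LEMMA 1

Let $p=g/(N-1)$. Opponents with reputations $1,\dots,h-1$ are believed to serve everybody. They add the same constant to the utility of every period, and we drop it. The rule treats all good reputations alike, so these share one optimal value $V_h$.

At distance $j$, giving a required service is worth $Q_j=-c+\delta V_{h-j+1}$, and refusing it is worth $\delta V_0$. The Bellman equations are

$$V_{h-j}=\max\{Q_j,\delta V_0\},\qquad j=1,\dots,h, \tag{8}$$

$$V_h=pb+p\max\{Q_1,\delta V_0\}+(1-p)\max\{\delta V_h,\,-c+\delta V_0\}. \tag{9}$$

Their solution is unique. It therefore suffices to exhibit one in which $V_h\ge V_0$, so that good users refuse bad clients, and in which $Q_j-\delta V_0$ has the sign of $g-x_j$.

*Case $g<x_1$.* Take $V_\theta=0$ for $\theta<h$ and $V_h=pb/(1-\delta+\delta p)$. The inequality $g<x_1$ is equivalent to $\delta V_h<c$. So every $Q_j$ is negative, and (8) and (9) hold.

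*Case $g\ge x_1$.* For $0\le j\le h$, take $V_{h-j}=\max\{W_j,0\}$, where

$$W_j=\frac{\delta^jp(b-c)-(1-\delta^j)c}{1-\delta}.$$

The $W_j$ decrease in $j$, so $V_h\ge V_0$. For $j\ge1$, the number $W_j=-c+\delta W_{j-1}$ has the sign of $g-x_j$, and $Q_j=\max\{W_j,-c\}$. If $W_j>0$, then $Q_j=W_j>\delta V_0$. If $W_j\le0$, then $V_0=0$ and $Q_j$ has the sign of $W_j$. This gives (8) and the required signs. Since $W_1\ge0$, equation (9) reduces to the identity $W_0=p(b-c)+\delta W_0$. ■

## APPENDIX B

## PROOF OF THEOREM 1

In constructing a path we may choose who adapts, how ties are broken and how users are matched, since every such choice has positive probability. We construct an error-free path from an arbitrary state to some $s_k$.

*1) Reaching the extreme reputations.* Let everyone adapt once. After that, let a user adapt only on becoming good. Then only defectors are reset, and once reset they stay at $0$. After $L$ periods, everyone else has reputation $L$. We have reached some $\mu_k$ in which all bad users defect.

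*2) Reaching an absorbing state.* If $2\le k\le m$, each good user has $k-1\le x_1$ good opponents, so all good users can adapt to $\sigma_D$. With no further adaptation, repeatedly give some good user a good client until at most one good user remains. We may thus assume that $k\le1$ or $k>m$.

Now let everyone adapt. If $k\in K$, we reach $s_k$. Otherwise $x_h\le k<N$, and all bad users can choose to comply. With no further adaptation, they become good after $h$ periods. No good user is reset meanwhile, since each complies or is alone. Let everyone adapt once more. If $N>m$, all comply and we reach $s_N$. Otherwise all can defect and we reach $s_0$.

Thus the absorbing states $s_k$ are the only recurrent classes. By Lemma 2, every stochastically stable configuration is some $\mu_k$ with $k\in K$, and it forms an SSE with the strategies of $s_k$. The converse is part of the definition of an SSE. ■

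## APPENDIX C

## PROOF OF THEOREM 2

If $m\ge N$, then $N\notin K$ and $C_\downarrow\le1\le C_\uparrow$. So $\mu_N$ is not stable, and both stated conditions fail. Assume from now on that $m<N$. For some $n$ with $m\le n<N$, the set $K$ consists of $0$, $N$, the possibly empty range $m+1,\dots,n$, and also $1$ if $\chi=1$.

Let $e_g=\#\{j:x_j>g\}$. By Lemma 1, a bad user with $g$ good opponents can adapt to compliance exactly when its reputation is at least $e_g$. Counting the pairs $(g,j)$ in two ways gives

$$\sum_{g=0}^{N-1}e_g=\sum_{j=1}^h\min\{\lceil x_j\rceil,N\}. \tag{10}$$

*A. Sufficiency*

*1) $\Phi(k)\ge C_\downarrow$ for every $k\in K\setminus\{N\}$.*

A path from $s_N$ with fewer than $N-n$ errors leaves more than $n$ users never misreported. By induction on time, these users keep complying and stay at $L$, because each has at least $m>x_1$ good opponents. Such a path cannot end at another absorbing state.

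So in a tree rooted at $k$, the edge leaving $N$ costs at least $N-n$. Each of the other $|K|-2=n-m+\chi$ edges costs at least $1$. The total is at least $C_\downarrow$.

*2) If $C_\uparrow<C_\downarrow$, then $\Phi(N)\le C_\uparrow$.*

Starting from $s_0$, promote the users one at a time. Suppose $g$ users are at $L$ and the others defect at $0$. Lift one bad user to reputation $e_g$ with $e_g$ errors. If it is still bad, let it adapt, comply and climb to $h$. As soon as it is good, let all good users adapt, complying if Lemma 1 permits. Complete that period and wait until the newcomer is at $L$. Nobody else adapts.

We must ensure that no good user is reset. Put $a=\lceil x_1\rceil$, and note that $a\le C_\uparrow\le N-m\le N-a$. While there are at most $a$ good users, we can therefore give them all bad clients. Once there are more than $a$, they all comply.

This path visits every $s_k$, $k\in K$, in increasing order. Cutting it at these visits gives a tree rooted at $N$, of cost at most $C_\uparrow$ by (10).

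Parts 1 and 2 show that $N$ is the only minimizer of $\Phi$ when $C_\uparrow<C_\downarrow$. Lemma 2 gives sufficiency.

*B. Necessity*

*3) $\Phi(N)\ge\min\{C_\uparrow,N\}$.*

A tree rooted at $N$ contains a path from $s_0$ to $s_N$. Order the users by the time they first become good on this path, breaking ties arbitrarily. Before user number $g+1$ first becomes good, it has at most $g$ good opponents. It starts as a defector, so it keeps defecting until its reputation first reaches $e_g$. This takes at least $e_g$ errors in the reports about that user. Sum over $g$ and use (10).

*4) If $N\ge h+3$ and $C_\uparrow\ge C_\downarrow$, then $\Phi(0)\le C_\downarrow$.*

If $\chi=0$, then $C_\uparrow=h<N-2\le C_\downarrow$. So $\chi=1$.

From $s_N$, reset $N-n$ users by errors, and then reset further users one at a time. Let everyone adapt after each step that leaves more than $m$ good users. This path visits $s_n,\dots,s_{m+1}$ and reaches configuration $\mu_m$ after $N-m$ errors. We claim that everyone can then become a defector without further errors.

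- If $h\ge2$, then $m\le\max\{1,2x_1\}<x_h$. Since also $m-1\le x_1$, everyone can adapt to $\sigma_D$ at once.
- If $h=1$, the hypothesis reads $\lfloor x_1\rfloor+\lceil x_1\rceil\ge N\ge4$, so $x_1\ge2$. Let only the good users adapt, to $\sigma_D$. The bad users keep their old strategies, which refuse bad clients. Match along one cycle in which the good users are consecutive. All but two users have a client of their own kind and are reset. At most $2\le x_1$ good users remain, so everyone can adapt to $\sigma_D$.

As in Appendix B, now eliminate good users until at most one remains. This leads to $s_0$ or $s_1$. Adding the edge from $s_1$ to $s_0$, which costs one error, gives a tree rooted at $0$ of cost at most $N-m+1=C_\downarrow$.

Under the hypotheses of part 4, parts 3 and 4 give

$$\Phi(0)\le C_\downarrow\le\min\{C_\uparrow,N\}\le\Phi(N).$$

So $\mu_N$ is not the unique stochastically stable configuration.

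Finally, $C_\uparrow<C_\downarrow$ is exactly (6) when $\chi=1$. When $\chi=0$ and $N\ge h+3$, both conditions hold. ■

## APPENDIX D

## OTHER FORECASTS

This appendix is not needed for the proofs above. In [1], opponents' reputations are explicitly held fixed only at the configurations $\mu_k$. Elsewhere a user might expect intermediate reputations to rise. We check that the first counterexample does not depend on this choice.

Consider any forecast, unaffected by the user's own actions, in which good opponents stay good and opponents at $0$ stay at $0$. Theorem 1 and parts 1 and 2 of Appendix C use only three facts:

1. Lemma 1 holds when every opponent is good or at $0$.
2. A best response is compliance or defection.
3. A good user with more than $x_1$ good opponents complies.

The first holds because the forecast number of good opponents is then constant.

For the other two, suppose the fraction of good opponents is at least $p$ from now on. Let an optimally behaving user of reputation $0$ first become good after $T\in[1,\infty]$ periods. A good user can comply for those $T$ periods and imitate that user afterwards. It gains at least $p(b-c)$ in expectation in each of them, and a further $c$ in the last. Hence

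$$V_h-V_0\ge E\left[(1-\delta^T)\frac{p(b-c)}{1-\delta}+\delta^T\frac c\delta\right].$$

The right side is nonnegative, so good users refuse bad clients. A bad user's decision does not depend on its client, so the second fact follows. If $p(N-1)>x_1$, the right side exceeds $c/\delta$. Applying this to the next period's values gives the third.

Thus Theorem 1, the sufficiency part of Theorem 2, Corollary 1 and the example with $N=1000$ hold for every such forecast. ■
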